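# A Short Proof That the Statistical Adversary Allows Optimal Money-Making Trading

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chou, Cooperstock, El-Yaniv, Klugerman and Leighton studied *two-way currency trading* without fees, borrowing or short sales. Their main result concerns a *statistical adversary* that changes the exchange rate $n$ times, up or down by a factor $\alpha$, with exactly $m$ changes in the player's favor. The player knows $\alpha$, $m$ and $n$. They determine the best guaranteed return and show when it beats off-line buy-and-hold exponentially. We give a short proof that does not solve their dynamic program. Pairing the sequences that differ only in the next change produces an explicit strategy, whose return is a telescoping product and whose optimality follows from a day-by-day comparison. We also obtain the exponential growth rate and correct the original asymptotic statement at its two threshold values, where the ratio to buy-and-hold tends to 2 rather than 1.

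## 1 Introduction

A trader who cannot predict the next price change may still know how many of the coming changes will be favorable. Raghavan's *statistical adversary* [10] models such knowledge: the input is chosen in the worst possible way, subject to announced statistics. Chou et al. [3] showed that this knowledge can guarantee a profit in currency trading, even in a market that ends where it began. In this paper we give a simpler proof of their result.

### 1.1 Techniques for analyzing trading games

The approach of [3] is *dynamic programming*. It solves a max-min problem for the daily investment and takes reciprocals to make the resulting recurrence linear. It then extends the boundary conditions by induction and counts lattice paths. The asymptotic analysis uses four Chernoff estimates, an entropy estimate and a case analysis. For related accounts, see [1, 2, 8, 13]. Our comparison is with the November 1993 text of [3]; we have not been able to consult its conference version or the texts of [1, 2, 8].

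A second approach is *replication* in the binomial model of Cox, Ross and Rubinstein [7]. The reciprocal of the optimal return is the price of a capped claim on yen (see (6) below), and we claim no priority for this connection. A proof along these lines must construct a hedge, show that it never borrows or sells short, and show that no cheaper hedge suffices on the permitted sequences alone.

Our approach descends from Cover's work on *prediction and gambling*. Cover [4] characterized the achievable mistake bounds among functions that change slowly along the edges of the hypercube. Rakhlin and Sridharan [11] explain this result and its application to the Hamming distance from a set. Betting according to the total weight of the possible continuations, so that the return telescopes, also goes back to Cover [5]; see "Next Card Bet" in [14], and [12, Theorem 2.5] for a general form. We borrow both ideas. Our contribution is to apply them with a weight for which one pairing identity gives the strategy, its feasibility, its return and its optimality. None of these earlier results is assumed.

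### 1.2 Summary of Results

Throughout, strategies are deterministic, know the adversary's parameters, and trade without fees, borrowing or short sales. We take the main theorem of [3] to be its Lemmas 5 and 6, which concern the fixed-fluctuation adversary with parameters $(\alpha,m,n)$. Our Lemmas 3 and 4 prove it, with one necessary correction.

- For all $\alpha>1$, $n\ge1$ and $0\le m\le n$, we exhibit the optimal strategy and show that it returns
$$\frac{\alpha^m(1+1/\alpha)^n}{\sum_{k=0}^n\binom nk\alpha^{-|k-m|}}$$
on every permitted sequence. The two binomial sums in the formula of [3] correspond to its initial holdings of dollars and yen.

- For $0<m<n$, this strategy strictly outperforms off-line buy-and-hold. Fix $\alpha$ and $c=m/n$, put $\beta=1/(\alpha+1)$, and let $n$ grow.
  - If $\beta<c<1-\beta$, the ratio of the two returns grows exponentially. We determine it to within a factor $n+1$.
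  - If $c<\beta$ or $c>1-\beta$, the ratio tends to 1.
  - If $c=\beta$ or $c=1-\beta$, the ratio tends to 2. The limit 1 stated in [3] is incorrect at these two points.

- Chou et al. also consider an adversary that announces only the number $n\ge2$ of days and the optimal off-line return $\Pi>1$. We give short proofs of their money-making guarantee and their upper bound for this game.

We do not treat the impossibility results or the experiments of [3].

In § 2 we fix notation. In § 3 we treat the $(n,\Pi)$ adversary. In § 4, which is independent of § 3, we construct the optimal fixed-fluctuation strategy and state the main theorem. The only outside facts used in the proofs are the central limit theorem for binomial variables and the positivity of relative entropy.

## 2 Definitions and notation

The player starts with one dollar. Let $e_i$ be the exchange rate on day $i$, in yen per dollar, and let $x_i=e_i/e_{i+1}$. Before each change, a *strategy* uses the past rates to choose the fraction $s\in[0,1]$ of its wealth to hold in yen. We call this holding its *stake*. Its wealth, measured in dollars, is then multiplied by
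$$1-s+sx_i. \tag{1}$$
Its *return* is its final wealth. The optimal off-line return is $\prod_i\max\{1,x_i\}$.

The *guarantee* of a strategy is the infimum of its returns over the sequences permitted to the adversary. An *optimal* strategy has the largest guarantee. A strategy is *money-making* if its return exceeds 1 whenever the optimal off-line return does. We write
$$B(k;n,p)=\sum_{i=0}^k\binom ni p^i(1-p)^{n-i},$$
with an empty sum equal to zero.

## 3 Optimal trading strategies against the $(n,\Pi)$ adversary

Here the adversary may choose any $n\ge2$ positive exchange rates whose optimal off-line return is $\Pi>1$. Let $R_n(\Pi)$ be the guarantee of the optimal strategy, called $S^*$ in [3].

We use the classical gambling system in which each bet is large enough to recover all earlier losses. For $\lambda>1$, put $k=n-1$ and $r=1-1/\lambda$, and define
$$G(\lambda)=\frac1{1-r^k},\qquad d_i=G(\lambda)(1-r^{k-i}),\qquad b_i=d_{i-1}-d_i=\frac{G(\lambda)\,r^{k-i}}{\lambda}.$$
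Think of $b_i$ as the dollars staked on day $i$ and $d_i$ as the reserve. Then
$$d_0=1,\qquad d_k=0,\qquad d_i+\lambda b_i=G(\lambda)\quad(1\le i\le k). \tag{2}$$
This one schedule gives both of the following lemmas, which contain Lemmas 1 and 2 of [3]. Their proofs are in the appendix.

**Lemma 1** *For $n\ge2$ and $\Pi>1$, we have $R_n(\Pi)\ge G(\Pi^{1/(n-1)})>1$. In particular, $S^*$ is money-making.*

**Lemma 2** *For $n\ge2$ and $\Pi>1$,*
$$R_n(\Pi)\le G(\Pi)=\frac1{1-(1-1/\Pi)^{n-1}}.$$

## 4 Games against the fixed-fluctuation adversary

Fix $\alpha>1$ and integers $n\ge1$ and $0\le m\le n$. In this section $n$ counts changes rather than days. Put
$$q=\frac1\alpha,\qquad \beta=\frac1{\alpha+1}=\frac q{1+q}.$$
Each $x_i$ is either $\alpha$, which we record as the letter 1, or $q$, which we record as 0. Write $\#u$ for the number of ones in a word $u$. The adversary must produce an *admissible* word, one of length $n$ with exactly $m$ ones.

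Let $R_\alpha(m,n)$ be the optimal guarantee. Recurrence (3) of [3] is backward induction for this game, so the strategy $S^{**}$ that it defines is optimal and guarantees $R_\alpha(m,n)$.

We construct an optimal strategy directly. Give every word $w$ of length $n$, admissible or not, the *weight* $q^{|\#w-m|}$. Let $Z(u)$ be the total weight of the words beginning with $u$. The total weight of all words is
$$Z=\sum_{k=0}^n\binom nk q^{|k-m|}.$$

Suppose the history $u$ has length less than $n$. Group its completions into pairs $\{u0v,\,u1v\}$, and let $k=\#u+\#v$.

- If $k<m$, the heavier word is $u1v$, with weight $q^{m-1-k}$. Let $Y(u)$ be the sum of these weights.
- If $k\ge m$, the heavier word is $u0v$, with weight $q^{k-m}$. Let $D(u)$ be the sum of these weights.

In every pair, the lighter word weighs exactly $q$ times as much as the heavier one. Writing $Y=Y(u)$ and $D=D(u)$, we therefore have
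$$Z(u1)=Y+qD,\qquad Z(u0)=qY+D,\qquad Z(u)=(1+q)(Y+D). \tag{3}$$

Our strategy $S$ *divides its wealth between yen and dollars in the ratio $Y:D$.* Its fraction $s=Y/(Y+D)$ lies in $[0,1]$ by construction.

### 4.1 Some properties of $S^{**}$

The first lemma identifies $S$ with $S^{**}$ and includes Lemma 5 of [3]. Its proof is in the appendix.

**Lemma 3** *The strategy $S$ has the same return on every admissible word. It is optimal, and every optimal strategy agrees with it on all proper prefixes of admissible words. Moreover,*
$$R_\alpha(m,n)=\frac{\alpha^m(1+q)^n}{Z}, \tag{4}$$
*or equivalently,*
$$\frac1{R_\alpha(m,n)}=B(n-m-1;n-1,1-\beta)+\alpha^{n-2m}B(m-1;n-1,1-\beta). \tag{5}$$

In particular, the return is 1 for $m=0$ and $\alpha^n$ for $m=n$. For the remaining cases, we compare it with the off-line buy-and-hold return $H=\max\{1,\alpha^{2m-n}\}$. Let
$$I(c)=c\ln\frac c\beta+(1-c)\ln\frac{1-c}{1-\beta}$$
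be the relative entropy, which is positive for $c\ne\beta$. The next lemma, also proved in the appendix, is the corrected and sharpened form of Lemma 6 of [3].

**Lemma 4** *Let $m=cn$ with $0<c<1$. Then $R_\alpha(m,n)>H$, and the following hold. Limits are taken with $\alpha$ and $c$ fixed, as $n\to\infty$ through values for which $cn$ is an integer.*

- *If $c<\beta$ or $c>1-\beta$, then $R_\alpha(m,n)/H\to1$.*
- *If $c=\beta$ or $c=1-\beta$, then $R_\alpha(m,n)/H\to2$.*
- *If $\beta<c<1-\beta$ and $\bar c=\min\{c,1-c\}$, then*
$$e^{nI(\bar c)}\le\frac{R_\alpha(m,n)}H\le(n+1)\,e^{nI(\bar c)}.$$

Thus $S^{**}$ is money-making. Its return is $e^{\Theta(n)}$ for $\beta<c\le\frac12$, a range that includes both stable and slightly unfavorable markets. For $\frac12<c<1-\beta$, its return is $\alpha^{n(2c-1)}e^{\Theta(n)}$.

The threshold case does occur: for $\alpha=2$, the lemma gives $R_2(m,3m)\to2$. The Chernoff estimates in [3] require $c\ne\beta$ and $c\ne1-\beta$, but are applied there at these values as well.

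The exponent has a familiar meaning. For $\beta<c<1-\beta$, holding the constant fraction $(c-\beta)/(\beta(\alpha-1))$ in yen gives daily factors $c/\beta$ and $(1-c)/(1-\beta)$, and hence return $e^{nI(c)}$. This is Kelly's rule [9]. Its advantage over buy-and-hold in this game is already noted in [13].

## References

[1] A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis.* Cambridge University Press, 1998.

[2] A. Chou. *Optimal Trading Strategies vs. a Statistical Adversary.* Master's thesis, Massachusetts Institute of Technology, 1994.

[3] A. Chou, J. Cooperstock, R. El-Yaniv, M. Klugerman, and T. Leighton. The statistical adversary allows optimal money-making trading strategies. Extended abstract, November 1993. Conference version in *Proceedings of the 6th ACM-SIAM Symposium on Discrete Algorithms*, 1995.

[4] T.M. Cover. Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory*, 1965.

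[5] T.M. Cover. Universal gambling schemes and the complexity measures of Kolmogorov and Chaitin. Technical report, Department of Statistics, Stanford University, 1974.

[6] T.M. Cover and J.A. Thomas. *Elements of Information Theory.* Wiley, 1991.

[7] J.C. Cox, S.A. Ross, and M. Rubinstein. Option pricing: a simplified approach. *Journal of Financial Economics*, 7:229–263, 1979.

[8] R. El-Yaniv. Competitive solutions for online financial problems. *ACM Computing Surveys*, 30, 1998.

[9] J.L. Kelly, Jr. A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926, 1956.

[10] P. Raghavan. A statistical adversary for on-line algorithms. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 7:79–83, 1991.

[11] A. Rakhlin and K. Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.

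[12] J.J. Ryu and A. Bhatt. On confidence sequences for bounded random processes via universal gambling strategies. arXiv:2207.12382, 2022.

[13] S.S. Skiena. CSE 691, Lecture 10: Binomial trees. Lecture notes, Stony Brook University, 2007.

[14] P. Winkler. *Mathematical Puzzles.* CRC Press, revised edition.

## Appendix

### Proof of Lemma 1

Take $\lambda=\Pi^{1/k}$. Since $\prod_{i=1}^k\max\{1,x_i\}=\Pi$, some $x_i$ is at least $\lambda$. Stake $b_i$ dollars on day $i$, and stop trading after the first such change. The reserve $d_{i-1}$ always covers the stake $b_i$. By (2), the final wealth is at least $d_i+\lambda b_i=G(\lambda)>1$. ∎

### Proof of Lemma 2

Take $\lambda=\Pi$, and fix a strategy and $\varepsilon\in(0,1)$. Let $i$ be the first day on which the strategy stakes less than $b_i$ dollars, or day $k$ if it has not done so earlier. The adversary plays $x_j=\varepsilon$ before day $i$, plays $x_i=\Pi$, and plays $x_j=1$ afterwards. The optimal off-line return is then $\Pi$.

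The wealth on day $i$ is at most $1-(1-\varepsilon)\sum_{j<i}b_j\le d_{i-1}+\varepsilon$. If the stake is less than $b_i$, the return is at most
$$d_{i-1}+\varepsilon+(\Pi-1)b_i=G(\Pi)+\varepsilon.$$
Otherwise $i=k$. Since $d_{k-1}=b_k=G(\Pi)/\Pi$, the return is then at most $\Pi(d_{k-1}+\varepsilon)=G(\Pi)+\Pi\varepsilon$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 3

*The return.* By (1) and (3), after history $u$ the letters 1 and 0 multiply the wealth of $S$ by, respectively,
$$\frac{\alpha Y+D}{Y+D}=\alpha(1+q)\frac{Z(u1)}{Z(u)}
\qquad\text{and}\qquad
\frac{qY+D}{Y+D}=(1+q)\frac{Z(u0)}{Z(u)}.$$
Along an admissible word $w$ the product telescopes to $\alpha^m(1+q)^nZ(w)/Z$, and $Z(w)=1$.

*Optimality.* Call a word *live* if it is a prefix of an admissible word, that is, if it has at most $m$ ones and at most $n-m$ zeros. Let $u$ be live and shorter than $n$. Suppose that after $u$ a strategy $T$ chooses the fraction $t$, while $S$ chooses $s$.

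- If $t<s$, then $Y(u)>0$. Hence $\#u<m$, and $u1$ is live. The adversary plays 1.
- If $t>s$, then $D(u)>0$. Hence some completion $u0v$ has at least $m$ ones, and $u0$ is live. The adversary plays 0.
- If $t=s$, the adversary plays any letter that keeps the word live.

By (1), the factor of $T$ is strictly smaller than that of $S$ in the first two cases, and equal to it in the third. If $T$ differs from $S$ at some live word, the adversary plays a shortest such word and then follows this rule. On the resulting admissible word, $T$ returns strictly less than $S$. This proves optimality, uniqueness and (4).

*The binomial form.* At the empty history, (3) and (4) give $1/R_\alpha(m,n)=q^m(D+Y)/(1+q)^{n-1}$. There are $\binom{n-1}k$ words $v$ with $k$ ones, so
$$\frac1{R_\alpha(m,n)}=\sum_{k\ge m}\binom{n-1}k\frac{q^k}{(1+q)^{n-1}}+\alpha^{n-2m}\sum_{k<m}\binom{n-1}k\frac{q^{n-1-k}}{(1+q)^{n-1}}.$$
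Since $\beta=q/(1+q)$ and $1-\beta=1/(1+q)$, this is (5), after replacing $k$ by $n-1-k$ in the first sum. ∎

### Proof of Lemma 4

Write $R=R_\alpha(m,n)$. Replacing $m$ by $n-m$ leaves $Z$ unchanged, so by (4) it leaves $R/H$ unchanged. We may therefore assume $c\le\frac12$, in which case $H=1$.

Let $K$ be binomial with parameters $n$ and $\beta$, so that $\Pr[K=k]=\binom nkq^k/(1+q)^n$. Then (4) reads
$$\frac1R=\mathbb E\left[q^{|K-m|+m-K}\right]=\mathbb E\left[\min\{1,\alpha^{2(K-m)}\}\right]. \tag{6}$$
Since $\Pr[K<m]>0$, we have $R>1$.

*Case $c\le\beta$.* By (6),
$$\Pr[K\ge m]\ \le\ \frac1R\ \le\ \Pr[K\ge m-n^{1/4}]+q^{2n^{1/4}}.$$
By the central limit theorem, both bounds tend to 1 if $c<\beta$, and to $\frac12$ if $c=\beta$.

*Case $\beta<c\le\frac12$.* We use the standard estimate from the method of types [6]. Put $z=c/(1-c)$. Then $q<z\le1$, so $q^{|j|}\le z^j$ for every integer $j$. Hence
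$$\binom nm\ \le\ Z\ \le\ \sum_{k=0}^n\binom nk z^{k-m}=c^{-m}(1-c)^{m-n}.$$
The ratio of term $k+1$ to term $k$ in this sum is $z(n-k)/(k+1)$, which exceeds 1 exactly when $k<m$. So $\binom nm$ is the largest of the $n+1$ terms, and $Z$ is within a factor $n+1$ of the right-hand side. Finally, the numerator of (4) equals $\beta^{-m}(1-\beta)^{m-n}$, and
$$\frac{\beta^{-m}(1-\beta)^{m-n}}{c^{-m}(1-c)^{m-n}}=e^{nI(c)}.$$
Therefore $e^{nI(c)}\le R\le(n+1)e^{nI(c)}$. ∎
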